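# A Fixed-Parameter Algorithm and a Tower Lower Bound for Multistage Robust Mixed-Binary Programs with Continuous State Variables and Right-Hand-Side Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much branching is needed for multistage mixed-binary programs with bounded continuous state variables and a continuum of scenarios. In each stage one of finitely many outcomes is drawn, and the right-hand side then takes its worst value in a polytope given by its vertices. We show that such a program is solved exactly by a list of linear programs whose length does not depend on the number of continuous variables, the number of constraints, or the data. With $H$ recourse stages, and at most $k$ binary variables and $\nu$ vertices per stage, the length is at most an $(H+1)$-fold exponential of $3\nu(k+1)$. The problem is therefore fixed-parameter tractable. The height of this tower is optimal: with one uncertain scalar per stage and $k\ge1$ binary variables in the last stage only, the recourse function can require an $(H+1)$-fold exponential of $k$ convex pieces. Corresponding lower bounds on running time hold under standard complexity assumptions. A numerical example illustrates the method.

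**Keywords** stochastic programming · adjustable robust optimization · mixed-binary recourse · disjunctive programming · fixed-parameter tractability

## 1 Introduction

Many planning problems under uncertainty combine continuous quantities that are carried from stage to stage, such as inventories and capacities, with binary decisions that respond to new information. The binary decisions make the recourse functions nonconvex, and the continuous quantities rule out an enumeration of states. In this paper we study the following problem, which has a first stage and $H\ge1$ recourse stages:

$$\min_{x\in X}\; c^\top x+Q_1(x),\tag{1}$$

where $X=\{x\in[0,1]^{n_0}\mid Ax\ge b,\ x_j\text{ binary},\ j\in J_0\}$. The recourse functions are $Q_{H+1}\equiv0$ and, for $t=1,\dots,H$,

$$Q_t(x)=\sum_{\omega\in\Omega_t}p_\omega\,\sup_{r\in R_\omega}f_\omega(x,r).\tag{2}$$

Here outcome $\omega\in\Omega_t$ has probability $p_\omega>0$, and

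$$\begin{aligned}f_\omega(x,r)=\min\;&q_\omega^\top y+Q_{t+1}(y)\\ \text{s.t. }&W_\omega y\ge r-T_\omega x,\\ &y\in[0,1]^{n_t},\quad y_j\text{ binary},\ j\in J_t.\end{aligned}\tag{3}$$

An infeasible problem has value $+\infty$. We work under the following assumptions:

**(A1)** Each $\Omega_t$ is finite, and $R_\omega$ is the convex hull of the $\nu_\omega\ge1$ columns of a given matrix $V_\omega$.

**(A2)** The data are rational and all decision variables are bounded. They are scaled to lie in $[0,1]$.

**(A3)** Given $\omega$, only the right-hand side $r$ is uncertain. The outcomes, their probabilities and the sets $R_\omega$ do not depend on the past.

Relatively complete recourse is not assumed. If every $R_\omega$ is a point, (1–3) is a stochastic mixed-integer program (SMIP) with finitely many scenarios. If every $\Omega_t$ is a singleton, it is a fully adjustable multistage robust program. Expectations with respect to a density are not covered.

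Without binary variables the recourse functions are convex. The worst case is then attained at a vertex, and the problem is one linear program (LP) on the tree of vertices [1, 22]. With binary variables, vertices no longer suffice. The same obstacle arises on the first-stage side of two-stage SMIP, where the $D^2$ algorithm of [23] needs its iterates to be vertices of $X$. Ntaimo and Sen [18] address it by subdividing the continuous domain. Their argument for finiteness is that the subdivision is guided by the binary variables, of which there are finitely many.

We ask how far this principle reaches. With finitely many scenarios, fixing all binary variables of the extensive form writes $Q_1$ as a minimum of convex functions, and their number is independent of the continuous part of the model. Once some $R_\omega$ is a segment, the extensive form has a continuum of binary variables. It is then unclear whether any such bound exists.

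Existing methods do not answer this question. Adaptive partitioning [3, 19] and $K$-adaptability [2, 10, 25] optimize over restricted policies, and nested column-and-constraint generation [26] is a two-stage method. Quantifier elimination [7] and polyhedral dynamic programming [20] are exact, but their cost can be exponential in the number of continuous variables. Hardness results for multistage problems with many binary variables appear in [9]. For a fixed number of integer variables, polynomial algorithms are known for one stage [14] and for $\forall\exists$ sentences with pure integer recourse [6]. With three alternating blocks of general integer variables the problem is NP-complete in fixed dimension [17].

The closest work concerns two-stage problems in which one of a few precomputed plans is selected. Bertsimas and Caramanis [2] treat two plans by making the points where the plans meet into decision variables. Kedad-Sidhoum, Medvedev and Meunier [13] prove polynomial solvability for two and three plans when the uncertainty set has a bounded number of vertices. We use the same idea of variable meeting points. To our knowledge, no polynomial algorithm for (1–3) was known when the numbers of stages, binary variables and vertices are arbitrary constants.

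To state our results, let $\varphi$ be the input length and put

$$k=\max_{0\le t\le H}|J_t|,\qquad \nu=\max_{1\le t\le H}\sum_{\omega\in\Omega_t}\nu_\omega .$$

Let $\exp_0(a)=a$ and $\exp_{h+1}(a)=2^{\exp_h(a)}$. Under (A1–A3) we prove the following.

1. The function $Q_1$ is a minimum of at most $N=\exp_{H+1}(3\nu(k+1))$ convex polyhedral functions, and (1–3) is solved exactly in time $N(\varphi\log N)^{O(1)}$. The numbers of continuous variables and constraints are unrestricted in every stage (Theorem 2).
2. The tower disappears when few variables link the stages. Fix $H$, the numbers of linking variables and outcomes, and the dimensions of the $R_\omega$. Then the optimal value is computable in time polynomial in $\varphi$ and $2^k$ (Theorem 3).
3. In general the tower is necessary. For $\nu=2$ and all $H,k\ge1$, there are instances that need $\exp_{H+1}(k)$ convex pieces. Unless P = NP, the dependence of a fixed-parameter algorithm on $H$ cannot be a tower of fixed height, even if the whole model has one binary variable (Theorem 4).

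For comparison, if the sets $R_\omega$ are points then $2^{k(\nu+\dots+\nu^H)}$ pieces suffice. Replacing two scenarios by the segment between them thus raises a double exponential in $H$ to a tower.

Section 2 collects the tools we use. Section 3 derives a finite disjunction that replaces a continuum of scenarios, and Section 4 states and analyzes the algorithm. The lower bounds are proved in Section 5. Section 6 works through a numerical example, and Section 7 concludes.

## 2 Preliminaries

A *system* in the variables $u$ is a finite set of rational linear constraints in $u$ and auxiliary continuous variables. We say that $u$ *satisfies* the system if it extends to a solution. The vectors that satisfy a system form a polyhedron, which may have exponentially many facets. A *copy* of a system has its own auxiliary variables.

Let $\Gamma=1+\|c\|_1+\sum_t\max_{\omega\in\Omega_t}\|q_\omega\|_1$. By (A2), every value of $f_\omega$, of $Q_t$ and of the objective in (1) is either $+\infty$ or lies in $[-\Gamma,\Gamma]$.

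Write $\Delta_m=\{\lambda\in\mathbb R^m_+\mid\sum_i\lambda_i=1\}$. The full-dimensional simplices of a triangulation of $\Delta_m$ are called cells. We need Sperner's lemma in its parity form.

**Theorem 1** [24] *Suppose each vertex $\lambda$ of a triangulation of $\Delta_m$ is labeled by an index $i$ with $\lambda_i>0$. Then the number of cells that carry all $m$ labels is odd.*

We also use Helly's theorem on the line [15]: finitely many intervals have a common point whenever every two of them, not necessarily distinct, do. The exponential time hypothesis (ETH) [12] implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

## 3 The Disjunctive Approach

Suppose the decision maker has $s$ *modes* of operation. For a given earlier decision, let $C_j\subseteq\Delta_m$ be the closed convex set of scenarios that mode $j$ can serve. The decision is feasible if $C_1,\dots,C_s$ cover $\Delta_m$. We express this requirement through the existence of finitely many points.

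Use the *labels* $1,\dots,s$ for the modes and $\bar1,\dots,\bar m$ for the facets $C_{\bar\imath}=\{\lambda\in\Delta_m\mid\lambda_i=0\}$. A set $\sigma$ of labels is *realized* if $\bigcap_{\ell\in\sigma}C_\ell\ne\emptyset$. The set $F=\{\bar1,\dots,\bar m\}$ is never realized.

An $(s,m)$-*pattern* is a family $Z$ of $m$-element sets of labels, with $F\notin Z$, such that

$$\text{every }(m-1)\text{-element set of labels lies in an even number of members of }Z\cup\{F\}.\tag{4}$$

For $m=2$, the edges of a path from $\bar1$ to $\bar2$ through one or more modes form a pattern. Realizing these edges amounts to giving a chain of overlapping intervals.

The next proposition is a mod 2 form of the nerve theorem [4], close to the homological coverage criterion of [5]. We give a direct proof by parity arguments of the kind used in [21, 24].

**Proposition 1** *Closed convex sets $C_1,\dots,C_s\subseteq\Delta_m$ cover $\Delta_m$ if and only if all members of some $(s,m)$-pattern are realized.*

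*Proof* For $m=1$ a pattern is an odd number of singletons $\{j\}$, and the claim is immediate. Let $m\ge2$.

*Necessity.* Suppose the sets cover $\Delta_m$. If $\sigma$ is not realized and its sets $C_\ell$ are nonempty, then $\max_{\ell\in\sigma}\operatorname{dist}(\lambda,C_\ell)$ has a positive minimum over $\Delta_m$. Take a triangulation whose cells have diameter smaller than all these minima.

Give each interior vertex $\lambda$ a label $j$ with $\lambda\in C_j$. A boundary vertex has both zero and positive coordinates. Give it a label $\bar\imath$ with $\lambda_i=0$ and $\lambda_{i-1}>0$, where indices are cyclic. Every vertex lies in the set named by its label. By the choice of the triangulation, the label set of every cell is realized.

Let $Z$ consist of the $m$-element sets that are the label set of an odd number of cells. Its members are realized, so $F\notin Z$.

To verify (4), fix an $(m-1)$-element set $\tau$. Count the pairs formed by a cell and one of its facets with label set $\tau$. A cell contributes one pair if its label set strictly contains $\tau$, two if it equals $\tau$, and none otherwise. An interior facet belongs to two cells and a boundary facet to one. Hence the number of members of $Z$ containing $\tau$ has the same parity as the number of boundary facets with label set $\tau$.

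If $\tau\not\subseteq F$, there are no such boundary facets. If $\tau=F\setminus\{\bar\imath\}$, replace each boundary label $\bar l$ by $l-1$. Every boundary vertex is now labeled by one of its positive coordinates. A boundary facet carrying all labels other than $i-1$ must therefore lie in $\{\lambda_{i-1}=0\}$. Theorem 1, applied to this face, shows that the number of such facets is odd. This proves (4).

*Sufficiency.* Suppose all members of $Z$ are realized but some $\lambda^*$ is not covered. Since the $C_j$ are closed, we may assume $\lambda^*>0$. Let $E=\{u\in\mathbb R^m\mid\sum_iu_i=0\}$. For each label $\ell$ choose $u_\ell\in E$ with

$$u_\ell^\top(\lambda-\lambda^*)>0\quad\text{for all }\lambda\in C_\ell.\tag{5}$$

For a mode this is possible by strict separation. For a facet take $u_{\bar\imath}=\frac1m\mathbf 1-e_i$. These last $m$ vectors are the vertices of a simplex in $E$ with the origin in its interior.

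This property persists under small perturbations, and so does (5), because the $C_\ell$ are compact. We may therefore perturb the $u_\ell$, and choose one more vector $v\in E$, so that any $m-1$ of all these vectors are linearly independent.

For an $m$-element set $\sigma$, let $\chi(\sigma)$ be the number of its $(m-1)$-element subsets $\tau$ with $v\in\operatorname{cone}\{u_\ell\mid\ell\in\tau\}$. We claim that

$$\chi(\sigma)\text{ is odd}\iff0\in\operatorname{conv}\{u_\ell\mid\ell\in\sigma\}.\tag{6}$$

The solutions $\alpha$ of $\sum_{\ell\in\sigma}\alpha_\ell u_\ell=v$ form a line. By general position its direction has no zero coordinate, and each of its points has at most one. Thus $\chi(\sigma)$ is the number of endpoints of the intersection of this line with the nonnegative orthant.

The coordinates of the direction have a common sign exactly when the origin is in the convex hull. In that case the intersection is a half-line. Otherwise it is empty or a segment with two distinct endpoints, since a single point would have two zero coordinates. This proves (6).

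By (5) and (6), $\chi(\sigma)$ is even for every realized $\sigma$, whereas $\chi(F)$ is odd. So $\sum_{\sigma\in Z\cup\{F\}}\chi(\sigma)$ is odd. By (4), however, each $\tau$ is counted an even number of times in this sum, a contradiction. ∎

The list of patterns depends only on $s$ and $m$. For a fixed pattern, realization is a convex condition jointly in the scenarios and the earlier decision. This gives the disjunction on which we branch.

**Corollary 1** *Let $K_1,\dots,K_s$ be closed convex sets of pairs $(u,r)$, and let $R=V\Delta_m$. For a given $u$, the following are equivalent:*

*(i) For every $r\in R$ there is a $j$ with $(u,r)\in K_j$.*

*(ii) For some $(s,m)$-pattern $Z$ there are vectors $\lambda^\sigma$, $\sigma\in Z$, with*

$$\lambda^\sigma\in\Delta_m,\qquad\lambda^\sigma_i=0\ \ (\bar\imath\in\sigma),\qquad(u,V\lambda^\sigma)\in K_j\ \ (j\in\sigma).\tag{7}$$

*Moreover, for every solution of (7), the polytopes $D_j=\operatorname{conv}\{\lambda^\sigma\mid j\in\sigma\in Z\}$ cover $\Delta_m$.*

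*Proof* Apply Proposition 1 to $C_j=\{\lambda\in\Delta_m\mid(u,V\lambda)\in K_j\}$. For the last statement apply it to the sets $D_j$, which also realize all members of $Z$. ∎

We call the points $V\lambda^\sigma$ *floating scenarios*. The decision maker chooses them, but must serve each one in all the modes of $\sigma$. The fact that a finite closed convex cover of a polytope can be shrunk to a polyhedral cover goes back to Hoffman [11].

**Proposition 2** *The number of $(s,m)$-patterns is between $1$ and $2^{s^m-1}$, and they can be listed in time $2^{s^m}(ms^m)^{O(1)}$. Each pattern has at most $ms^m$ pairs $(\sigma,j)$ with $\sigma\in Z$ and $j$ a mode in $\sigma$.*

*Proof* The sets $(F\setminus\{\bar\imath\})\cup\{1\}$, $i=1,\dots,m$, form a pattern.

A pattern is determined by its members that avoid label $1$. Indeed, for $1\notin\tau$, condition (4) then decides whether $\tau\cup\{1\}$ is a member. There are $\binom{s+m-1}{m}\le s^m$ sets of size $m$ that avoid label $1$, and one of them is $F$. This gives the upper bound. To list the patterns, complete each possible choice in this way and test (4).

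The number of pairs is at most $s\binom{s+m-1}{m-1}=m\binom{s+m-1}{m}\le ms^m$. ∎

For $s=1$ there is one pattern, and its floating scenarios are the columns of $V$. So (7) contains the classical vertex formulation. It also extends the tractability theorem of [13] to any number of plans.

**Corollary 2** *Let $R$ be a polytope with $m$ given vertices. The finite adaptability problem*

$$\min_{x,\,y^1,\dots,y^s}\Big\{c^\top x+\sup_{r\in R}\,\min_{j}\{q^\top y^j\mid Wy^j\ge r-Tx\}\ \Big|\ Ax\ge b\Big\}$$

*with continuous variables reduces to at most $2^{s^m-1}$ LPs, each of size polynomial in $s^m$ and the input length. It is therefore polynomially solvable for all fixed $s$ and $m$.*

*Proof* Take $u=(x,y^1,\dots,y^s,\theta)$ and $K_j=\{(u,r)\mid Wy^j\ge r-Tx,\ q^\top y^j\le\theta\}$. For each pattern, minimize $c^\top x+\theta$ subject to $Ax\ge b$ and (7). ∎

## 4 A Floating Scenario Tree Algorithm

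We now apply Corollary 1 backward through the stages. The binary vector of a stage does not by itself define a convex set, because the next recourse function is nonconvex. A mode must therefore specify both the binary vector and a convex piece of that function. We call the resulting method the floating scenario tree (FST) algorithm.

### 4.1 The FST Algorithm

For each stage $t$ the algorithm builds a list $\mathcal S_t$ of systems in $(x,\theta)$. Here $x$ is the decision of the preceding stage and $\theta$ is an upper bound on $Q_t(x)$.

**Basic FST Algorithm**

**Step 0. Initialization:** Let $\mathcal S_{H+1}$ consist of the single system $0\le x\le1$, $\theta\ge0$. Set $t\leftarrow H$.

**Step 1. Form the Modes:** A mode is a pair $j=(\bar y,S)$ with $\bar y\in\{0,1\}^{J_t}$ and $S\in\mathcal S_{t+1}$. Let $s_t$ be the number of modes. For $\omega\in\Omega_t$, let $K_{\omega j}$ be the set of $(x,\eta,r)$ for which there are $y$ and $\theta'$ with

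$$\begin{gathered}W_\omega y\ge r-T_\omega x,\qquad0\le y\le1,\qquad y_{J_t}=\bar y,\\ q_\omega^\top y+\theta'\le\eta,\qquad(y,\theta')\text{ satisfies }S.\end{gathered}\tag{8}$$

**Step 2. Branching:** For every choice of an $(s_t,\nu_\omega)$-pattern $Z_\omega$ for each $\omega\in\Omega_t$, put the following system into $\mathcal S_t$:

$$\begin{aligned}&0\le x\le1,\qquad\textstyle\sum_\omega p_\omega\eta_\omega\le\theta,\\ &\lambda^{\omega\sigma}\in\Delta_{\nu_\omega},\quad\lambda_i^{\omega\sigma}=0\ \ (\bar\imath\in\sigma),&&\sigma\in Z_\omega,\ \omega\in\Omega_t,\\ &(x,\eta_\omega,V_\omega\lambda^{\omega\sigma})\in K_{\omega j}\ \ (j\in\sigma),&&\sigma\in Z_\omega,\ \omega\in\Omega_t.\end{aligned}\tag{9}$$

Each membership in the last line is written as a separate copy of (8). If $t>1$, set $t\leftarrow t-1$ and go to Step 1.

**Step 3. Termination:** For every $S\in\mathcal S_1$ and $\bar x\in\{0,1\}^{J_0}$, solve the LP

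$$\min\{c^\top x+\theta\mid Ax\ge b,\ x_{J_0}=\bar x,\ (x,\theta)\text{ satisfies }S\}.\tag{10}$$

Return a solution of least value, or report infeasibility if all these LPs are infeasible.

The nested copies of (8) form a tree. Thus (10) is an extensive form in which the positions of the scenarios are variables.

### 4.2 Algorithm Convergence

**Lemma 1** *For $1\le t\le H+1$ and $x\in[0,1]^{n_{t-1}}$, we have $Q_t(x)\le\theta$ if and only if $(x,\theta)$ satisfies a system in $\mathcal S_t$. For $\omega\in\Omega_t$, the minimum in (3) is attained when it is finite, and $f_\omega(x,r)\le\eta$ if and only if $(x,\eta,r)\in\bigcup_jK_{\omega j}$.*

*Proof* The first statement is clear for $t=H+1$. Assume it for $t+1$. Then $f_\omega(x,r)$ is the least value of finitely many LPs, one for each mode, and each LP is bounded below by $-\Gamma$. This proves the statements about $f_\omega$ for $\omega\in\Omega_t$.

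Since $p_\omega>0$, we have $Q_t(x)\le\theta$ if and only if there are real numbers $\eta_\omega$ with $\sum_\omega p_\omega\eta_\omega\le\theta$ and $f_\omega(x,r)\le\eta_\omega$ for all $\omega$ and all $r\in R_\omega$. The sets $K_{\omega j}$ are polyhedra. Corollary 1 with $u=(x,\eta_\omega)$ turns this condition into (9) for some choice of patterns. ∎

**Theorem 2** *Suppose that (A1–A3) hold, and let $N=\exp_{H+1}(3\nu(k+1))$. Then $Q_1$ is the minimum of at most $N$ convex polyhedral functions with values in $\mathbb R\cup\{+\infty\}$. The FST algorithm returns an optimal solution of (1–3), or correctly reports infeasibility, after solving at most $N$ LPs. Its running time is $N(\varphi\log N)^{O(1)}$, with an absolute constant in the exponent.*

*Proof* By Lemma 1, the systems of $\mathcal S_1$ define polyhedra whose union is the epigraph of $Q_1$. Each polyhedron is upward closed in $\theta$ and satisfies $\theta\ge-\Gamma$. It is therefore the epigraph of a convex polyhedral function, and every feasible LP (10) has an optimal solution. This proves correctness.

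To count the LPs, define

$$\beta_{H+1}=0,\qquad\beta_t=2^{\nu(k+\beta_{t+1})}-1.$$

We claim that $|\mathcal S_t|\le2^{\beta_t}$. If this holds for $t+1$, then $s_t\le2^{k+\beta_{t+1}}$. Proposition 2 gives

$$\log_2|\mathcal S_t|\le\sum_{\omega\in\Omega_t}(s_t^{\nu_\omega}-1)\le s_t^{\nu}-1\le\beta_t,$$

where we used $\sum_i(a_i-1)\le\prod_ia_i-1$ for $a_i\ge1$.

Put $\gamma=\nu(k+1)$ and $g_t=\nu(k+\beta_t)+2\gamma$. Then $g_{H+1}\le3\gamma$. With $a=\nu(k+\beta_{t+1})$ we obtain

$$g_t\le\gamma2^a+2\gamma\le3\gamma\,2^a\le2^{a+2\gamma}=2^{g_{t+1}}.$$

Hence $g_t\le G_t:=\exp_{H+1-t}(3\gamma)$. The number of LPs is at most $2^{k+\beta_1}\le2^{G_1}=N$.

It remains to bound their size. By Proposition 2, system (9) contains at most $\nu s_t^\nu\le\nu(\beta_t+1)\le G_t$ copies of (8). Let $M_t$ be the largest number of nodes in the tree of a system in $\mathcal S_t$. Then $M_{H+1}=1$ and $M_t\le1+G_tM_{t+1}$. Since $G_t\ge8$ for $t\le H$, backward induction gives

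$$M_t\le1+G_t2^{G_{t+1}}=1+G_t^2\le2^{G_t}.$$

So the tree of (10) has at most $1+(\log_2N)^2$ nodes. Each coefficient is, up to sign, an input number, $0$ or $1$. Every LP thus has size $(\varphi\log N)^{O(1)}$. The time bound follows from Proposition 2 and the polynomial solvability of linear programming. ∎

The solution of the best LP also determines the later decisions. The cost of a policy is evaluated by (2), with the minimization in (3) replaced by the choice of the policy.

**Corollary 3** *A solution returned by the FST algorithm yields an optimal policy. After any history and outcome $\omega$, this policy covers $R_\omega$ by at most $\log_2N$ polytopes. Each polytope has one binary vector, and the continuous decision is interpolated from floating scenarios.*

*Proof* Suppose we enter stage $t$ with a solution of (9) and observe $\omega$ and $r=V_\omega\lambda$. By Corollary 1, there is a mode $j=(\bar y,S)$ such that $\lambda$ is a convex combination of the $\lambda^{\omega\sigma}$ with $j\in\sigma$. Take the same combination of the solutions of the corresponding copies of (8).

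The result solves (8) at $(x,\eta_\omega,r)$. It provides a feasible decision $y$ with $y_{J_t}=\bar y$, together with a solution of $S$ at $(y,\theta')$, where $q_\omega^\top y+\theta'\le\eta_\omega$. We enter stage $t+1$ with this solution. By backward induction, the cost from stage $t$ onward is at most $\theta$. The number of polytopes is at most $s_t\le G_t\le\log_2N$. ∎

### 4.3 Few Linking Variables

Call a component of $x$ *linking* for stage $t$ if its column in $T_\omega$ is nonzero for some $\omega\in\Omega_t$. When there are few linking variables, the patterns need not be enumerated. The other continuous variables still cannot be projected out explicitly, since the projections may have exponentially many facets. The next lemma replaces these projections by small polytopes.

**Lemma 2** *Fix $n$. Let $K_1,\dots,K_M\subseteq[0,1]^n$ be polytopes given by systems. Let $\psi(u)$ be formed from the conditions $u\in K_a$ by conjunctions and disjunctions. Let $\Phi(u_1)$ arise by quantifying $u_2,\dots,u_n$ over $[0,1]$, with $u_n$ innermost and each quantifier universal or existential. Then $\{u_1\in[0,1]\mid\Phi(u_1)\}$ can be computed in polynomial time.*

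*Proof* Let $\mathcal K_n=(K_1,\dots,K_M)$. To obtain $\mathcal K_{i-1}$, add the faces $u_i=0$ and $u_i=1$ of $[0,1]^i$ to $\mathcal K_i$, intersect every two members (possibly equal), and project out $u_i$.

We claim that the set defined by quantifying $u_{i+1},\dots,u_n$ is a union of intersections of members of $\mathcal K_i$. Moreover, the expression for it depends only on $\psi$ and the quantifiers, and not on the polytopes.

This is clear for $i=n$. Assume it for $i$, call the intersections *terms*, and fix $u_1,\dots,u_{i-1}$. The fiber of each term is a closed interval, possibly empty. An existential quantifier on $u_i$ asks that some fiber be nonempty. A universal quantifier asks for a sequence of distinct terms such that the first fiber contains $0$, the last contains $1$, and consecutive fibers meet. By Helly's theorem, each of these nonemptiness conditions is a conjunction of memberships in sets of $\mathcal K_{i-1}$. This proves the claim.

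The family $\mathcal K_1$ consists of polynomially many intervals. Each is described by at most $2^{n-1}$ copies of the given systems, joined by linear constraints on their $u$-coordinates. For each nonempty interval, compute by linear programming solutions that attain its two endpoints. Record the points of the $K_a$ that these solutions use, and let $K_a'\subseteq K_a$ be the convex hull of the points recorded for $K_a$.

Repeat the construction with the $K'_a$. Each resulting interval lies in the original one and contains its endpoints. So $\mathcal K_1$ is unchanged, and by the claim so is the set defined by $\Phi$.

The $K'_a$ have polynomially many vertices in fixed dimension, so their inequality descriptions can be computed in polynomial time. Finally apply the elimination procedure of [7]. It removes one quantifier from a linear formula over the reals in polynomial time, and it is applied $n-1$ times. ∎

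**Theorem 3** *Fix $H$, $d$ and $\mu$. Suppose that (A1–A3) hold, that each stage has at most $d$ linking variables, and that $\sum_{\omega\in\Omega_t}(1+\dim R_\omega)\le\mu$ for all $t$. Then the optimal value of (1–3) can be computed in time polynomial in $\varphi$ and $2^k$.*

*Proof* In this proof $x$ and $y$ denote linking components only. Cost variables range over $[-\Gamma,\Gamma]$. Let $\rho$ be affine coordinates on the affine hull of $R_\omega$, ranging over a box that contains $R_\omega$.

The statement $O_\omega(\rho)$ that $\rho$ is outside the relative interior of $R_\omega$ is a disjunction of closed half-spaces. These can be computed in polynomial time, because the dimension is fixed. If $R_\omega$ is a point, omit $\rho$ and $O_\omega$.

Let $P_{\omega\bar y}(x,\eta,\rho,y,\theta')$ be system (8) without its last condition, with the nonlinking components treated as auxiliary variables. Let $\Phi_{H+1}$ be $\theta\ge0$, and define $\Phi_t(x,\theta)$ as

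$$\exists(\eta_\omega)\Big[\sum_\omega p_\omega\eta_\omega\le\theta\ \wedge\ \bigwedge_\omega\forall\rho\,\Big(O_\omega(\rho)\ \vee\ \exists(y,\theta')\big[\Phi_{t+1}(y,\theta')\wedge\bigvee_{\bar y}P_{\omega\bar y}(x,\eta_\omega,\rho,y,\theta')\big]\Big)\Big].$$

By Lemma 1 the set $\{r\mid f_\omega(x,r)\le\eta\}$ is closed. It thus contains $R_\omega$ as soon as it contains the relative interior. By backward induction, $\Phi_t(x,\theta)$ is equivalent to $Q_t(x)\le\theta$.

Adding the first stage in the same way gives a formula for "the optimal value is at most $u_1$". Its number of quantified variables depends only on $H$, $d$ and $\mu$, and its length is polynomial in $\varphi$ and $2^k$. Rename the quantified variables apart, move the quantifiers to the front, rescale to $[0,1]$, and apply Lemma 2. ∎

## 5 Necessity of the Tower

The lower bound rests on one construction. An uncertain scalar, followed by $\ell$ binary decisions, can force $2^\ell$ earlier continuous decisions to be binary. Those decisions can then play the same role for the stage before them.

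Let $\ell_0,\dots,\ell_H$ be positive integers with $\ell_{t-1}\le2^{\ell_t}$. The first-stage decision is a vector in $[0,1]^{\ell_0}$ with zero cost. Stage $t$ has a single outcome, decision $(z,u)\in[0,1]^{\ell_t}\times[0,1]$ and cost $u$. The only binary variables of the model are the components of $z$ in stage $H$.

To describe stage $t$, write $\ell=\ell_t$. Let $w$ be the $z$-vector of the preceding stage, or the first-stage decision if $t=1$. Index $w$ and $z$ from zero. For an integer $a=\sum_{i=1}^{\ell-1}2^{i-1}a_i$ with binary digits $a_i$, define the affine functions

$$\iota(z)=\sum_{i=1}^{\ell-1}2^{i-1}z_i,\qquad h_a(z)=\sum_{i:\,a_i=0}z_i+\sum_{i:\,a_i=1}(1-z_i).$$

For binary $z$, we have $h_a(z)=0$ if $\iota(z)=a$, and $h_a(z)\ge1$ otherwise. The uncertain scalar is $\xi\in[0,2^{\ell-1}]$, and the constraints are

$$\begin{aligned}&\iota(z)\le\xi\le\iota(z)+1,\\ &|w_{2a}-z_0|\le2(\xi-\iota(z))+h_a(z)+u,\\ &|w_{2a+1}-z_0|\le2(\iota(z)+1-\xi)+h_a(z)+u,\end{aligned}\tag{11}$$

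with one absolute-value constraint for each component of $w$. The right-hand side is affine in $\xi$, so $\nu=2$.

**Lemma 3** *In this instance $0\le Q_t<\infty$ for $t=1,\dots,H$, and $Q_t$ vanishes exactly when $w$ is binary.*

*Proof* Any binary $z$ with $\iota(z)\le\xi\le\iota(z)+1$ is feasible together with $u=1$. This gives finiteness, and nonnegativity is clear.

We prove the last claim by backward induction. In stage $t$, a vector $z$ meets the integrality restrictions and has zero future cost exactly when it is binary. For $t=H$ this holds by definition, and for $t<H$ by the induction hypothesis. Minima are attained by Lemma 1. So $Q_t$ vanishes if and only if, for every $\xi$, system (11) has a solution with $z$ binary and $u=0$.

Let $w$ be binary and let $\xi\in[a,a+1]$ with $0\le a<2^{\ell-1}$. Choose a binary $z$ with $\iota(z)=a$. Set $z_0=w_{2a}$ if $\xi\le a+\frac12$, and $z_0=w_{2a+1}$ otherwise. If the chosen component does not exist, set $z_0=0$. Every absolute-value constraint then has left side zero or right side at least one.

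Conversely, suppose $Q_t$ vanishes and let $0<\epsilon<1$. At $\xi=a+\epsilon$ we must have $\iota(z)=a$, so $w_{2a}$ is within $2\epsilon$ of $\{0,1\}$. At $\xi=a+1-\epsilon$ the same follows for $w_{2a+1}$. Letting $\epsilon\to0$ shows that $w$ is binary. ∎

**Theorem 4** *Consider instances of (1–3) with relatively complete recourse, one outcome per stage, $\nu=2$, and $k\ge1$ binary variables, all in stage $H$.*

*(a) For all $H,k\ge1$ there is such an instance in which $Q_1$ is not the minimum of fewer than $\exp_{H+1}(k)$ convex functions.*

*(b) Unless P = NP, the instances with $k=1$ cannot be solved in time $(\exp_{H-1}(1)\,\varphi)^{O(1)}$. In particular, they cannot be solved in time $\exp_h(H)\,\varphi^{O(1)}$ for any fixed $h$.*

*(c) Under ETH, there is no fixed $H\ge1$ for which these instances can be solved in time $\exp_{H+1}(k/2)\,\varphi^{O(1)}$.*

*Proof* (a) Take $\ell_t=\exp_{H-t}(k)$. By Lemma 3 the zero set of $Q_1$ is $\{0,1\}^{\ell_0}$. If $Q_1$ is a minimum of convex functions, each of them is nonnegative. Its zero set is a convex subset of $\{0,1\}^{\ell_0}$, and so has at most one point. Hence at least $2^{\ell_0}=\exp_{H+1}(k)$ functions are needed.

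For (b) and (c), take a 3-SAT formula with $n\ge2$ variables. Put $\ell_0=n$ and $\ell_t=\max\{1,\lceil\log_2\ell_{t-1}\rceil\}$. For each clause, add the first-stage constraint that its literals, written as $x_i$ or $1-x_i$, sum to at least one. The instance has size polynomial in $n$ and $H$. By Lemma 3 and the attainment in Theorem 2, its optimal value is zero exactly when the formula is satisfiable. For every integer $a\ge1$,

$$\ell_H\le a\iff n\le\exp_H(a).\tag{12}$$

(b) Take the least $H$ with $\ell_H=1$. Then $\exp_{H-1}(1)<n$ by (12), so the stated running time is polynomial in $n$. The second statement follows because $\exp_h(H)=O(\exp_{H-1}(1))$ for fixed $h$.

(c) Take $k=\ell_H$, which tends to infinity with $n$. For $k\ge2$, (12) gives $\exp_H(k-1)<n$. Hence $\exp_H(k/2)=o(n)$, and the stated running time is $2^{o(n)}$. ∎

The instance in part (a) also limits methods that partition the uncertainty set. In the first recourse stage, an optimal policy must choose a binary $z$ for every $\xi$, and it must use all $\frac12\exp_H(k)$ values of $\iota(z)$. It therefore needs at least that many intervals of continuity. The bound $\log_2N$ in Corollary 3 is a tower of the same height.

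Two other hypotheses of Theorem 2 cannot be dropped.

**Proposition 3** *The problem with $H=k=1$ is NP-hard (a) if $\nu$ is unrestricted, and (b) if $\nu=2$ but one entry of $T_\omega$ may vary along the segment together with $r$.*

*Proof* (a) Let outcome $i$ impose $y=x_i$ on the single binary variable $y$. This forces $x$ to be binary, and $Ax\ge b$ can encode 3-SAT.

(b) Matsui [16] proved that it is NP-hard to decide whether a polytope on which $x_1,x_2>0$ contains a point with $x_1x_2\le\alpha$, for a given $\alpha>0$. Scale the polytope into the unit cube without translating $x_1$ or $x_2$, adjust $\alpha$, and use the result as $X$. For $\xi\in[0,1]$ and binary $y$, impose

$$\xi x_1\le\alpha+y,\qquad x_2\le\xi+1-y.$$

Recourse exists for every $\xi$ if and only if $\xi x_1\le\alpha$ for all $\xi\in[0,x_2)$, that is, if and only if $x_1x_2\le\alpha$. ∎

## 6 Illustrative Numerical Example

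A demand $\xi\in[0,10]$ must be met exactly. A generator is either off or produces between 6 and 8 units. The difference is balanced by upward reserve $x_1$ and downward reserve $x_2$, which are bought in advance. Leaving the variables unscaled, we minimize $3x_1+x_2$ over $x\in[0,10]^2$. For every $\xi$ the following recourse system must be feasible:

$$z+w=\xi,\qquad-x_2\le z\le x_1,\qquad6y\le w\le8y,\qquad y\text{ binary}.$$

Here $H=k=1$ and $\nu=2$, and the recourse cost is zero. Imposing only the extreme demands $0$ and $10$ gives $x=(2,0)$ with cost 6. This decision fails for every $\xi\in(2,6)$.

**Steps 0 and 1.** There are two modes. Mode *off* serves $-x_2\le\xi\le x_1$, and mode *on* serves $6-x_2\le\xi\le8+x_1$.

**Step 2.** Call the two facet labels *low* ($\xi=0$) and *high* ($\xi=10$). There are four patterns, each a path from low to high. The edge between off and on introduces a floating demand $\hat\xi\in[0,10]$ with $6-x_2\le\hat\xi\le x_1$.

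**Step 3.** The four LPs give the following results.

| Pattern | Constraints | Optimal $x$ | Value |
|---|---|---|---|
| low–off–high | $x_1\ge10$ | $(10,0)$ | 30 |
| low–on–high | $x_2\ge6,\ x_1\ge2$ | $(2,6)$ | 12 |
| low–off–on–high | $6-x_2\le\hat\xi\le x_1,\ x_1\ge2$ | $(2,4)$ | 10 |
| low–on–off–high | $x_2\ge6,\ 6-x_2\le\hat\xi\le x_1,\ x_1\ge10$ | $(10,6)$ | 36 |

The algorithm returns $x=(2,4)$ with value 10 and $\hat\xi=2$. The policy of Corollary 3 keeps the generator off for $\xi\le2$. For $\xi>2$ it interpolates between $(z,w)=(-4,6)$ at demand 2 and $(z,w)=(2,8)$ at demand 10, which gives

$$y=1,\qquad z=-4+\tfrac34(\xi-2),\qquad w=6+\tfrac14(\xi-2).$$

## 7 Conclusion

For bounded multistage mixed-binary programs with polyhedral right-hand-side uncertainty, the amount of branching needed is controlled by the numbers of binary variables, vertices and stages alone. The continuous part of the model affects only the size of the LPs. This gives an exact fixed-parameter algorithm and optimal policies with a bounded number of pieces. The bound is a tower of height $H+1$, and a single binary variable in the last stage can force a tower of that height.

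The FST algorithm enumerates all patterns, and we have not tested it computationally. Generating patterns only as they are needed, within a branch-and-cut scheme such as that of [18], is a natural next step.

## References

1. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Math. Program. 99, 351–376 (2004)
2. Bertsimas, D., Caramanis, C.: Finite adaptability in multistage linear optimization. IEEE Trans. Automat. Control 55, 2751–2766 (2010)
3. Bertsimas, D., Dunning, I.: Multistage robust mixed-integer optimization with adaptive partitions. Oper. Res. 64, 980–998 (2016)
4. Borsuk, K.: On the imbedding of systems of compacta in simplicial complexes. Fund. Math. 35, 217–234 (1948)
5. de Silva, V., Ghrist, R.: Coordinate-free coverage in sensor networks with controlled boundaries via homology. Int. J. Robot. Res. 25, 1205–1222 (2006)
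6. Eisenbrand, F., Shmonin, G.: Parametric integer programming in fixed dimension. Math. Oper. Res. 33, 839–850 (2008)
7. Ferrante, J., Rackoff, C.: A decision procedure for the first order theory of real addition with order. SIAM J. Comput. 4, 69–76 (1975)
8. Frick, M., Grohe, M.: The complexity of first-order and monadic second-order logic revisited. Ann. Pure Appl. Logic 130, 3–31 (2004). (Contains the earlier lower bound, for model checking, on which the form of Theorem 4(b) is modeled.)
9. Goerigk, M., Lendl, S., Wulf, L.: On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011 (2022)
10. Hanasusanto, G.A., Kuhn, D., Wiesemann, W.: K-adaptability in two-stage robust binary programming. Oper. Res. 63, 877–891 (2015)
11. Hoffman, A.J.: On the covering of polyhedra by polyhedra. Proc. Amer. Math. Soc. 23, 123–126 (1969)
12. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. System Sci. 62, 367–375 (2001)
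13. Kedad-Sidhoum, S., Medvedev, A., Meunier, F.: Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399 (2023)
14. Lenstra, H.W., Jr.: Integer programming with a fixed number of variables. Math. Oper. Res. 8, 538–548 (1983)
15. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
16. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Global Optim. 9, 113–119 (1996)
17. Nguyen, D., Pak, I.: The computational complexity of integer programming with alternations. arXiv:1702.08662 (2017)
18. Ntaimo, L., Sen, S.: A branch-and-cut algorithm for two-stage stochastic mixed-binary programs with continuous first-stage variables. Int. J. Comput. Sci. Eng. 3, 232–241 (2007)
19. Postek, K., den Hertog, D.: Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. INFORMS J. Comput. 28, 553–574 (2016)
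20. Raković, S.V., Kerrigan, E.C., Mayne, D.Q., Lygeros, J.: Reachability analysis of discrete-time systems with disturbances. IEEE Trans. Automat. Control 51, 546–561 (2006)
21. Scarf, H.: The approximation of fixed points of a continuous mapping. SIAM J. Appl. Math. 15, 1328–1343 (1967)
22. Scokaert, P.O.M., Mayne, D.Q.: Min-max feedback model predictive control for constrained linear systems. IEEE Trans. Automat. Control 43, 1136–1142 (1998)
23. Sen, S., Higle, J.L.: The C³ theorem and a D² algorithm for large scale stochastic mixed-integer programming: set convexification. Math. Program. 104, 1–20 (2005)
24. Sperner, E.: Neuer Beweis für die Invarianz der Dimensionszahl und des Gebietes. Abh. Math. Sem. Univ. Hamburg 6, 265–272 (1928)
25. Subramanyam, A., Gounaris, C.E., Wiesemann, W.: K-adaptability in two-stage mixed-integer robust optimization. Math. Program. Comput. 12, 193–224 (2020)
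26. Zhao, L., Zeng, B.: An exact algorithm for two-stage robust optimization with mixed integer recourse problems. Optimization Online (2012)
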